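\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Variable-to-Fixed Length Lossy Source Coding:\\ The Corrected Optimal Rate and Its Higher-Order Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong and Tan stated that variable-to-fixed length lossy codes with mean phrase length $N$ and excess-distortion probability $\eps\in(0,1)$ have optimal rate $(1-\eps)R(D)$. We show that the rate in their model is zero, and that it becomes $(1-\kappa\eps)^+R(D)/(1-\eps)$ when phrases are limited to $\kappa N$ symbols, $\kappa>1$. This holds at interior distortion levels for memoryless sources satisfying their regularity conditions and for finite-alphabet stationary ergodic sources. For such memoryless sources and $\kappa\eps<1$, we find the exact $\sqrt N$ term. If moreover the distortion measure is bounded, or the source is Gaussian with squared error, we determine the logarithm of the optimal code size to within $O(1)$. The Gaussian expansion contains a term $\frac12\ln\ln N$. For the same two classes we obtain an expansion to within $O(1)$, with leading term $(1-\eps)NR(D)$, when there is no length limit and failed phrases are weighted by their lengths.
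\end{abstract}

\section{Introduction}
A variable-to-fixed length code reads a source up to a stopping time and describes the resulting phrase by one of $M$ indices. Tunstall~\cite{Tunstall} constructed the optimal lossless codes of this kind for memoryless sources. They satisfy $\ln M=NH+O(1)$, where $N$ is the mean phrase length and $H$ the entropy. Savari and Gallager~\cite{SG} and Drmota, Reznik and Szpankowski~\cite{DRS} analyzed such codes through the first passage of the self-information over a threshold, and Iri and Kosut~\cite{IK} found the third-order rate of their universal versions. In the lossy case, Iri~\cite{Iri} gave a third-order achievability bound for universal codes on finite alphabets, with a quantile of the phrase length as the figure of merit.

More is known when the number $N$ of source symbols is fixed. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\eps)$. Following the lossless result of Koga and Yamamoto~\cite{KY}, Kostina, Polyanskiy and Verd\'u~\cite{KPV} showed, for memoryless sources under regularity conditions, that the least mean length of a fixed-to-variable length code with excess-distortion probability $\eps$ is
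\begin{align}\label{kpv}
(1-\eps)NR(D)-\sqrt{NV}\,\phi(z)+O(\ln N),
\end{align}
where $R(D)$ is the rate-distortion function and $V$ the rate-dispersion. Logarithmic redundancy terms for fixed $N$ were studied by Zhang, Yang and Wei~\cite{ZYW} and recently by Fan~\cite{Fan}. For fixed-length codes on finite alphabets, Tan~\cite{Tan} sharpened the expansion of Kostina and Verd\'u~\cite{KV} to
\begin{align}\label{tan}
\ln M=NR(D)+\sqrt{NV}\,z+\tfrac12\ln N+O(1).
\end{align}

The work closest to ours is that of Truong and Tan~\cite{TT}. Their Theorem~1 states that the optimal variable-to-fixed length rate is $(1-\eps)R(D)$, as in~\eqref{kpv}. They leave open the order of the second term and the case of Markov sources. Their theorem is incorrect as stated. Take fair bits, Hamming distortion, $D=1/4$ and $\eps=1/2$. Stop at time $1$ if the first bit is $0$, and at time $2\lceil N\rceil-1$ otherwise. Let the decoder always output zeros. This code has mean phrase length $\lceil N\rceil$, fails with probability at most $1/2$, and has $M=1$.

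In this paper we replace that theorem by a more general and more precise one. The example works because failed phrases may be long, so we limit phrases to $\kappa N$ symbols, where $\kappa=\infty$ is the model of~\cite{TT}. Theorem~\ref{thm1} gives the optimal rate for every $\kappa>1$ and every source that obeys the block coding theorem and its strong converse. The rate equals $(1-\eps)R(D)$ exactly when $\kappa=2-\eps$. For memoryless sources and $\kappa\eps<1$, Theorem~\ref{thm2} gives the second-order term under assumptions implied by those of~\cite{TT} when $R(D)>0$. It gives all unbounded terms when, in addition, the distortion is bounded or the source is quadratic Gaussian. Theorem~\ref{thm3} treats the same two classes when failures are weighted by length. It includes zero-error codes for finite alphabets, the lossy counterpart of Tunstall's problem.

\section{Problem Setting}
The source $X_1,X_2,\ldots$ and its reproduction take values in standard Borel spaces $\cX$ and $\cY$, and $\cF_k=\sigma(X^k)$. Fix a measurable $d:\cX\times\cY\to[0,\infty)$ and a level $D>0$, and write $d(x^k,y^k)=\frac1k\sum_{i\le k}d(x_i,y_i)$. A subset of $\cY^k$ \emph{covers} $x^k$ if it contains a word $y^k$ with $d(x^k,y^k)\le D$.

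\begin{definition}
A \emph{variable-to-fixed length code} consists of
\begin{itemize}
\item a stopping time $\tau\ge1$ of $(\cF_k)$ with finite mean;
\item finite sets $\cC_k\subset\cY^k$, $k\ge1$, with $\cC_\tau\ne\emptyset$ almost surely.
\end{itemize}
The phrase $X^\tau$ is reproduced by a nearest word of $\cC_\tau$, and $S=\{\cC_\tau\text{ covers }X^\tau\}$ is the success event. The \emph{size} of the code is $M=\sup_k|\cC_k|$ in the \emph{timed model} and $M=\sum_k|\cC_k|$ in the \emph{dictionary model}.
\end{definition}

The timed model is that of~\cite{TT}, whose decoder knows $\tau$. In the dictionary model, as in Tunstall coding, the index alone determines the reproduction and its length. In either model we require
\begin{align}\label{mean}
N\le\E\tau\le N+1.
\end{align}
Our converses use only the left inequality, so the results also hold with the upper limit $N+o(N)$ of~\cite{TT}. For $\kappa\in(1,\infty]$, let
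\begin{align*}
M^*(N,\eps,\kappa)&=\min\{M:\ \eqref{mean}\text{ holds},\ \tau\le\kappa N,\ \bbP(S^c)\le\eps\},\\
M^*_{\rm w}(N,\eps)&=\min\{M:\ \eqref{mean}\text{ holds},\ \E[\tau\one_{S^c}]\le\eps\,\E\tau\}.
\end{align*}
When a memoryless source is parsed repeatedly, the second criterion bounds the long-run fraction of source symbols that lie in failed phrases.

We use three successively stronger assumptions.
\begin{itemize}
\item (A1) Let $\pi_k(r,D')$ be the supremum, over sets of at most $e^{kr}$ words, of the probability that $X^k$ is within distortion $D'$ of the set. There is $R\in(0,\infty)$ such that $\pi_k(r,D)\to1$ for every $r>R$, and for every $r\in[0,R)$ there is $D'>D$ with $\pi_k(r,D')\to0$.
\item (A2) The source is i.i.d.\ with law $P$. Its rate-distortion function is finite at some level below $D$, and $R=R(D)>0$. The minimum defining $R(D)$ is attained by a test channel $P_{Y|X}$ under which the information density and $d(X,Y)$ have finite variances.
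\item (A3) One of the following holds: (B) assumption (A2) holds and $d$ is bounded; (G) the source is i.i.d.\ $\mathcal N(0,1)$, $\cY=\mathbb R$, $d(x,y)=(x-y)^2$ and $0<D<1$.
\end{itemize}

Call $D$ \emph{interior} if $R(D)>0$ and $R(\cdot)$ is finite at some smaller level. By convexity, $R(\cdot)$ is continuous at such a level. Case (B) contains every memoryless source with finite $\cX$ and $\cY$ at every interior level.

For finite $\cX$ and $\cY$, every stationary ergodic source satisfies (A1) at interior levels, with $R=R(D)$. Indeed, there are block codes of rate $r$ whose mean distortion tends to the distortion-rate function $D(r)$~\cite[Sec.~9.8]{Gallager}. Along any sequence of block codes of rate at most $r$, the limit inferior of the distortion is at least $D(r)$ almost surely~\cite{Kieffer}. Hence the distortion of the former codes tends to $D(r)$ in probability, and both parts of (A1) follow by continuity.

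Under (A2), let $Q$ be the law of $Y$. We use the following facts from~\cite{Csiszar} and~\cite[Sec.~II]{KV}. There is $\lambda>0$ such that the tilted information $\jmath(x)=-\ln\int e^{\lambda(D-d(x,y))}Q(\mathrm dy)$ satisfies
\begin{align}
\frac{\mathrm dP_{Y|X=x}}{\mathrm dQ}(y)&=e^{\jmath(x)+\lambda(D-d(x,y))},\qquad \E\jmath(X)=R,\qquad \E d(X,Y)=D,\label{tilt}\\
\E e^{\jmath(X)+\lambda(D-d(X,y))}&\le1\quad\text{for every }y\in\cY.\label{dual}
\end{align}
Put
\begin{align*}
V=\var\jmath(X)<\infty,\qquad J_k=\sum_{i\le k}\jmath(X_i),\qquad \Delta_k=\sum_{i\le k}(\mu(X_i)-D),
\end{align*}
where $\mu(x)=\E[d(X,Y)|X=x]$. The number $v_0=\E\var(d(X,Y)|X)$ is positive. Otherwise $d(x,\cdot)$ would be $Q$-almost surely constant for almost every $x$, and~\eqref{tilt} would give $R=0$. By~\eqref{dual}, for all $y^k$ and $D'$,
\begin{align}\label{crude}
\E\big[e^{J_k}\one\{d(X^k,y^k)\le D'\}\big]\le e^{\lambda k(D'-D)}.
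\end{align}
Assumption (A2) implies (A1): the first part is the usual random coding theorem, and the second follows from~\eqref{crude} and the law of large numbers. In case (G), $Q=\mathcal N(0,1-D)$, $\lambda=1/(2D)$, $\jmath(x)=R+(x^2-1)/2$, $V=1/2$, and
\begin{align}\label{leb}
e^{\jmath(x)}P(\mathrm dx)=(2\pi eD)^{-1/2}\,\mathrm dx .
\end{align}

\section{Main Results}
Each theorem holds in both models.

\begin{theorem}\label{thm1}
Assume (A1), and let $\eps\in(0,1)$ and $\kappa\in(1,\infty]$. Then
\begin{align}\label{first}
\lim_{N\to\infty}\frac{\ln M^*(N,\eps,\kappa)}{N}=\frac{(1-\kappa\eps)^+}{1-\eps}\,R .
\end{align}
If $\kappa\eps>1$, and in particular if $\kappa=\infty$, then $M^*(N,\eps,\kappa)=O(1)$.
\end{theorem}

Under (A3), define $\Lambda(N)$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & timed model & dictionary model\\\hline
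(B), $V=0$ & $\frac12\ln N$ & $\frac12\ln N$\\
(B), $V>0$ & $\frac12\ln N$ & $\ln N$\\
(G) & $\frac12\ln N+\frac12\ln\ln N$ & $\ln N+\frac12\ln\ln N$
\end{tabular}
\end{center}

\begin{theorem}\label{thm2}
Let $\eps\in(0,1)$, $1<\kappa<1/\eps$ and $n=(1-\kappa\eps)N/(1-\eps)$. Then
\begin{align}\label{second}
\ln M^*(N,\eps,\kappa)=nR-\frac{\phi(z)}{1-\eps}\sqrt{nV}+
\begin{cases}o(\sqrt N)&\text{under (A2)},\\ \Lambda(N)+O(1)&\text{under (A3)}.\end{cases}
\end{align}
\end{theorem}

\begin{theorem}\label{thm3}
Let $\eps\in(0,1)$. Then
\begin{align}\label{third}
\ln M^*_{\rm w}(N,\eps)=(1-\eps)NR+
\begin{cases}o(N)&\text{under (A2)},\\ \Lambda(N)+O(1)&\text{under (A3)}.\end{cases}
\end{align}
In case (B), the second line also holds for $\eps=0$, provided that some finite set $\cK\subset\cY$ satisfies
\begin{align}\label{Z}
\min_{y\in\cK}d(X,y)\le D\quad\text{almost surely}.
\end{align}
\end{theorem}

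\begin{IEEEproof}[Proof of Theorems~\ref{thm1}--\ref{thm3}]
The upper bounds are Lemmas~\ref{ach1} and~\ref{ach2} in Section~\ref{sec:ach}. The lower bounds are Lemmas~\ref{con1} and~\ref{con2} in Section~\ref{sec:con}.
\end{IEEEproof}

We add several comments.
\begin{itemize}
\item The error in~\cite{TT} is in the converse, in the passage from (88) to (89) there. An inequality proved at each deterministic time is evaluated at a random time, although it involves the unconditional law of the source at that time. The achievability bound of~\cite{TT} is true. The longest phrase of that code has about $(2-\eps)N$ symbols, and~\eqref{first} shows that its rate is optimal for that limit.
\item For $\kappa=2-\eps$, the first two terms of~\eqref{second} are $(1-\eps)NR-\sqrt{NV/(1-\eps)}\,\phi(z)$. The first agrees with~\eqref{kpv}, and the second is strictly smaller when $V>0$.
\item Theorem~\ref{thm1} covers stationary irreducible finite Markov chains. It therefore answers the first-order question about Markov sources in~\cite{TT}.
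\item Condition~\eqref{Z} holds for finite alphabets in which every source letter has a reproduction of zero distortion. The best dictionary that always meets an interior level $D$ then has $\ln M=NR+\ln N+O(1)$ if $V>0$, and $\ln M=NR+\frac12\ln N+O(1)$ if $V=0$. Lossless Tunstall codes have no logarithmic term.
\item The function $\Lambda$ has up to three parts. One term $\frac12\ln N$ is the covering loss that also appears in~\eqref{tan}. A dictionary pays a second one to convey a length that fluctuates on the scale $\sqrt N$. The Gaussian term $\frac12\ln\ln N$ arises because an encoder that reads one more symbol must be ready for values in a range of width of order $\sqrt{\ln N}$.
\item We do not determine the bounded terms. For $\kappa\eps=1$, and for sources with memory when $\kappa\eps<1$, we obtain only the first order. Our codes come from random coding and are not explicit.
\end{itemize}

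\section{Achievability}\label{sec:ach}
Our codes give up on an event $F$ and then wait until a deterministic time $T$, at which $\cC_T$ holds one arbitrary word. Increasing $T$ by one increases $\E\tau$ by at most one. So if $\E\tau\le N$ for one value of $T$ and $\E\tau\ge N$ for a larger one, some value in that range gives~\eqref{mean}. We call this \emph{tuning} $T$.

\begin{lemma}\label{ach1}
The upper bounds in Theorem~\ref{thm1} hold.
\end{lemma}
\begin{IEEEproof}
Fix $r>R$. For large $k$, take a set $\cC_k$ of at most $e^{kr}$ words that covers $X^k$ with probability at least $1-\eps$ and is minimal under inclusion. One word covers $X^k$ with probability at most $\pi_k(0,D)=o(1)$. Hence the probability $\eps_k\le\eps$ of not being covered tends to $\eps$. Stop at time $k$ if $X^k$ is covered, and at time $T>k$ otherwise. Then $M\le e^{kr}+1$ and $\E\tau=(1-\eps_k)k+\eps_kT$.

If $\kappa\eps>1$, fix $k$ with $\eps_k>1/\kappa$. For large $N$, tune $T$ between $k+1$ and $\lceil N/\eps_k\rceil\le\kappa N$. Otherwise take $k=\lceil\alpha N\rceil$ with $(1-\kappa\eps)/(1-\eps)<\alpha<1$, and tune $T$ between $k+1$ and $\lfloor\kappa N\rfloor$. Let $\alpha$ and $r$ decrease to their lower limits.
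\end{IEEEproof}

In the rest of this section (A2) holds, and $m$ is a large integer, roughly the length of a successful phrase. Constants $C,c>0$ may change from line to line. They depend on the fixed parameters, but not on $N$, $m$, time indices or the code. The symbol $\omega_m$ denotes a nonnegative remainder, which may also change, that is $o(\sqrt m)$ under (A2) and $O(1)$ under (A3). Let $a=\frac12\ln\ln m$ in case (G) and $a=0$ otherwise. Define
\begin{gather*}
L_k=J_k-mR,\qquad g(t)=\E(-L_t)^+,\qquad \nu_t=\inf\{k\ge t:L_k>0\},\\
b=1+\sqrt{mV},\qquad w_k=e^{-R|k-m|/(4b)},\qquad
\Gamma=\frac1b\sup_{k\ge0}\Big\{|J_k-kR|-\frac R2|k-m|\Big\}\ge0 .
\end{gather*}
For a finite stopping time $\nu$, let $U_\nu=\sup_{k\ge0}\{|J_{\nu+k}-J_\nu-kR|-kR/2\}$. This variable is independent of $\cF_\nu$, has the law of $U_0$, and satisfies
\begin{align}\label{drift}
J_{\nu+k}-J_\nu\ge kR/2-U_\nu\qquad(k\ge0).
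\end{align}
The next two lemmas are also used in the converse.

\begin{lemma}\label{walk}
Under (A2), the following hold.
\begin{enumerate}
\item[(a)] $\E U_0<\infty$, and $\sum_k\bbP(L_k\in[x,x+1])\le C$ for all real $x$.
\item[(b)] $\E[b\Gamma\one_A]\le\sqrt{mV\bbP(A)}+C$ for every event $A$. In particular, $\E\Gamma\le C$.
\item[(c)] $\sum_kw_k\le Cb$, and $-2\ln w_k\le|L_k|+\Gamma$ for all $k$.
\item[(d)] $\E L_{\nu_t}\le\E L_t^++C$ and $R\,\E[\nu_t-t]\le g(t)+C$.
\item[(e)] If $t<m$, then $g(t)-R(m-t)=\E L_t^+\le\frac{tV}{4R(m-t)}$. If $t>m$, then $g(t)\le\frac{tV}{4R(t-m)}$.
\item[(f)] Let $\eps\in(0,1)$ and $\Psi(m)=(1-\eps)m+\sqrt{mV}\phi(z)/R$. Then $(1-\eps)t+g(t)/R$ is at least $\Psi(m)-\omega_m$ for all $1\le t\le2m$, and at most $\Psi(m)+\omega_m$ for $t=m-\lceil z\sqrt{mV}/R\rceil$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:walk}.\end{IEEEproof}

\begin{lemma}\label{ball}
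Assume (A3).
\begin{enumerate}
\item[(a)] Fix $s\ge0$. There are events $\cG_k\in\cF_k$ with $\bbP(\cG_k^c)\le Ck^{-4}$ on which
\begin{align*}
Q^k\Big\{y^k:\sum_{i\le k}d(X_i,y_i)\le kD-s\Big\}\ge k^{-1/2}\exp\big(-J_k-C\Delta_k^2/k-C\big).
\end{align*}
\item[(b)] There is $\gamma>0$ such that the events $\cT_k=\{|J_k-kR|\le\gamma k\}$ satisfy
\begin{align}\label{strip}
\E\big[e^{J_i}\one\{d(X^i,y^i)\le D,\ \cT_k,\ J_k\in[x,x+1)\}\big]\le\frac{C}{\sqrt k\,(1+\sqrt{kV})}
\end{align}
for all $k\ge1$, all real $x$ and all $y^i$. Here $i=k$ in case (B), and $i\ge k$ is arbitrary in case (G).
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ball}. Part (a) is a version of the estimate of Yang and Zhang~\cite{YZ}. The idea in part (b) of localizing the tilted information and the distortion together is taken from Tan~\cite{Tan}, who uses it for finite alphabets and fixed length.
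\end{IEEEproof}

We now build a code whose stopping time falls short of the level $mR$ by only a bounded amount on average. It stops at the first failure to find a match and appends one letter to the previous match, a device familiar from Lempel--Ziv parsing~\cite{LZ}.

\begin{lemma}\label{core}
Fix a sufficiently small $\eta\in(0,1/2)$, and let $k_0=\lfloor\eta m\rfloor$ and $k_1=\lfloor(1+\eta)m\rfloor$. There is a code with stopping time $\rho\in[k_0,k_1]$ and success event $S_0$ such that
\begin{align}\label{under}
\E(-L_\rho)^+\le C
\end{align}
and with the following further properties.
\begin{enumerate}
\item[(a)] Under (A3), $\ln M\le mR+\Lambda(m)+C$ and $\bbP(S_0^c)\le C/m$. Under (B) and~\eqref{Z}, the code succeeds almost surely, even if $\rho$ is replaced by $\min(\rho,k)$ for any $k\ge k_0$.
\item[(b)] Under (A2) alone, $\ln M\le mR+o(\sqrt m)$, $\bbP(S_0^c)=o(1)$ and $|\rho-m|\le1+2b\Gamma/R$.
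\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We first choose a finite set $\cK\subset\cY$ and a constant $s\ge0$ such that
\begin{align}\label{last}
|\cK|\le Ce^{a},\qquad \bbP\Big(\min_{y\in\cK}d(X,y)>D+s\Big)\le2m^{-2}.
\end{align}
In case (B), take the set in~\eqref{Z} and $s=0$ if~\eqref{Z} holds, and otherwise take one letter and $s=\sup d$. In case (G), take $s=0$ and a grid of spacing $\sqrt D$ in $[-2\sqrt{\ln m},2\sqrt{\ln m}]$.

For $k_0\le k<k_1$, let $\cA_k$ consist of $\lceil\sqrt m\,e^{mR}w_k\rceil$ independent words drawn from $Q^k$. Call time $k$ \emph{matched} if some $y^k\in\cA_k$ has $\sum_{i\le k}d(X_i,y_i)\le kD-s$. Let $\rho$ be the first unmatched time in $[k_0,k_1)$, or $k_1$ if there is none. Put $\cC_k=\cA_{k-1}\times\cK$ for $k_0<k\le k_1$. Under (B) and~\eqref{Z}, put $\cC_{k_0}=\cK^{k_0}$, which has at most $e^{mR}$ words if $\eta$ is small. Otherwise let $\cC_{k_0}$ be a single word. Then
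\begin{align*}
\sup_k|\cC_k|\le C\sqrt m\,e^{mR+a},\qquad \sum_k|\cC_k|\le Cb\sqrt m\,e^{mR+a},
\end{align*}
which is the stated bound on $M$ in each model.

To prove~\eqref{under}, set
\begin{align*}
\Xi=\Gamma/2+C\max_{k_0\le k\le k_1}\Delta_k^2/k+C .
\end{align*}
Lemma~\ref{walk}(b) and Doob's inequality give $\E\Xi\le C$. By Lemmas~\ref{ball}(a) and~\ref{walk}(c), on $\cG_k\cap\{L_k<0\}$ the conditional probability, given the source, that $k$ is unmatched is at most $\exp(-e^{|L_k|/2-\Xi})$. If $|L_k|>4\Xi$, this is at most $\exp(-e^{|L_k|/4})$. Averaging over the source and the lists, we obtain
\begin{align*}
\E(-L_\rho)^+\le g(k_1)+4\E\Xi+\sum_{k=k_0}^{k_1-1}\E\big[|L_k|\one_{\cG_k^c}\big]+\sum_{k}\E\big[|L_k|\exp(-e^{|L_k|/4})\big].
\end{align*}
The first term is bounded by Lemma~\ref{walk}(e). Each summand in the third term is $O(m\cdot m^{-2})$ by the Cauchy--Schwarz inequality. The last term is bounded by Lemma~\ref{walk}(a). We may therefore fix lists for which~\eqref{under} holds.

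If $\rho>k_0$, time $\rho-1$ is matched, so the code succeeds unless $\min_{y\in\cK}d(X_\rho,y)>D+s$. By~\eqref{last}, this has probability at most $2k_1m^{-2}$. By~\eqref{under} and the inequalities of Markov and Chebyshev,
\begin{align*}
\bbP(\rho=k_0)\le\bbP(L_\rho\le-mR/4)+\bbP(J_{k_0}>3mR/4)\le C/m .
\end{align*}
Under (B) and~\eqref{Z}, almost surely $\cC_k$ covers $X^k$ for every $k\in[k_0,\rho]$. This gives the last claim.

(b) Let $\rho=\min(\nu_{k_0},k_1)$. By Lemma~\ref{walk}(d) and (e), $\E(-L_\rho)^+\le g(k_1)\le C$ and $\E L_\rho^+\le\E L_{\nu_{k_0}}\le C$. If $\rho<m$, then $J_\rho-\rho R>R(m-\rho)$. If $\rho>m$, then $(\rho-1)R-J_{\rho-1}\ge R(\rho-1-m)$. In both cases the definition of $\Gamma$ gives the bound on $|\rho-m|$.

Fix $\delta>0$. For $k_0\le k\le k_1$, let $\cC_k$ consist of $\lceil e^{mR+2\lambda\delta\sqrt m}\rceil$ independent words drawn from $Q^k$. Let $Y_i$ be the output of the test channel with input $X_i$, and put
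\begin{align*}
\Pi=\bbP\Big(\rho D-\delta\sqrt m<\sum_{i\le\rho}d(X_i,Y_i)\le\rho D\ \Big|\ X^\infty\Big).
\end{align*}
Apply the strong law to the conditional variances of the variables $d(X_i,Y_i)-\mu(X_i)$, and to their conditional second moments beyond each integer truncation level. This verifies Lindeberg's condition for almost every source path. Thus the conditional distribution function of
\begin{align*}
\frac{\sum_{i\le k}d(X_i,Y_i)-kD-\Delta_k}{\sqrt{kv_0}}
\end{align*}
tends uniformly to $\Phi$, almost surely. We have $k_0\le\rho\le k_1$, and $\Delta_\rho/\sqrt m$ is bounded in probability by Doob's inequality. Hence $1/\Pi$ is bounded in probability as $m\to\infty$.

By~\eqref{tilt}, one random word covers $X^\rho$ with probability at least $\Pi e^{-J_\rho-\lambda\delta\sqrt m}$. The mean failure probability is therefore at most $\E\exp(-\Pi e^{\lambda\delta\sqrt m-L_\rho})$, which tends to $0$. Fix good codebooks and let $\delta\to0$ sufficiently slowly with $m$.
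\end{IEEEproof}

As in~\cite{KY,KPV}, the allowed error probability is spent on the least compressible source outcomes. Here these are the outcomes with the smallest $\rho$. We shall use
\begin{align*}
m_N=n-\frac{\phi(z)\sqrt{nV}}{(1-\eps)R}.
\end{align*}
For $|m-m_N|\le\sqrt N$ we have $\sqrt m-\sqrt n=O(1)$, and so, uniformly in this range,
\begin{align}\label{solve}
\eps\kappa N+\Psi(m)=N+(1-\eps)(m-m_N)+O(1).
\end{align}

\begin{lemma}\label{ach2}
The upper bounds in Theorems~\ref{thm2} and~\ref{thm3} hold.
\end{lemma}
\begin{IEEEproof}
Since $R>0$, the law $P$ is not a point mass. For $t\ge k_0$, the atoms of the law of $X^t$ therefore have mass exponentially small in $m$.

\emph{Theorem~\ref{thm2}.} Let $|m-m_N|\le\sqrt N$. Since $n/N$ is a constant below $1$, we can take $\eta$ so small that $k_1+1\le N$ for large $N$. Use the code of Lemma~\ref{core}, and let $t\in[k_0,k_1]$ be the least integer with $\bbP(S_0^c\cup\{\rho\le t\})>\eps$. Form $F$ by adding to $S_0^c\cup\{\rho<t\}$ an $\cF_t$-measurable part of $S_0\cap\{\rho=t\}$, so that
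\begin{align*}
\eps-1/m\le\bbP(F)\le\eps .
\end{align*}
Then $F\in\cF_\rho$. Let $\tau=T>k_1$ on $F$ and $\tau=\rho$ elsewhere. This is a stopping time, and the new code fails only on $F$. We have $\rho\ge t$ on $F^c$ and $\rho\le t$ on $F\cap S_0$. For $T=\lfloor\kappa N\rfloor$, it follows that
\begin{align}\label{Etau}
\E\tau\ge\eps\kappa N+(1-\eps)t+\E(\rho-t)^+-\E[(\rho-t)^+\one_{S_0^c}]-C .
\end{align}

The last expectation is at most $\omega_m$. Under (A3), it is at most $k_1\bbP(S_0^c)\le C$. Under (A2) alone, $\E|\rho-m|=O(\sqrt m)$ and $\bbP(\rho\le t)\ge\eps/2$, so $(m-t)^+=O(\sqrt m)$. By Lemma~\ref{walk}(b), the expectation is then at most $(m-t)^+\bbP(S_0^c)+\E[|\rho-m|\one_{S_0^c}]=o(\sqrt m)$.

Next let $\rho'=\max(\rho,t)$ and $A=\{L_t\le0\}\in\cF_t$. By~\eqref{drift}, $L_{\rho'}\ge L_\rho-U_\rho$. Optional stopping and~\eqref{under} give
\begin{align*}
R\,\E(\rho-t)^+\ge R\,\E[(\rho'-t)\one_A]=\E[(L_{\rho'}-L_t)\one_A]\ge g(t)-C .
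\end{align*}
Substituting in~\eqref{Etau} and using Lemma~\ref{walk}(f) and~\eqref{solve}, we find
\begin{align*}
\E\tau\ge N+(1-\eps)(m-m_N)-\omega_N .
\end{align*}
Take $m=\lceil m_N+\omega_N/(1-\eps)\rceil$ and tune $T$ between $k_1+1$ and $\lfloor\kappa N\rfloor$. The size bound of Lemma~\ref{core} gives the upper bound in~\eqref{second}.

\emph{Theorem~\ref{thm3}.} Wald's identity and~\eqref{under} give $\E\rho\ge m-C$. Let $\eps>0$. Choose $F\in\cF_{k_0}$ with $0<\bbP(F)\le1/m$, and again put $\tau=T>k_1$ on $F$ and $\tau=\rho$ elsewhere. For every $T$,
\begin{align*}
\E[\tau\one_S]\ge\E[\rho\one_{S_0\setminus F}]\ge m-C-k_1\bbP(S_0^c).
\end{align*}
The right side is at least $(1-\eps)(N+1)$ for some $m=(1-\eps)N+O(1)$ under (A3), and for some $m=(1-\eps)N+o(N)$ under (A2). Take $\eta$ so small that $k_1+1\le N$, and tune $T$, which now has no upper limit. Then~\eqref{mean} holds and $\E[\tau\one_S]\ge(1-\eps)\E\tau$, as required.

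For $\eps=0$, choose $m=N+O(1)$ with $\E\rho\ge N$. Use $\tau=\min(\rho,k)$, where $k\ge k_0$ is the least integer for which $\E\tau\ge N$.
\end{IEEEproof}

\section{Converse}\label{sec:con}
\begin{lemma}\label{con1}
The lower bound in Theorem~\ref{thm1} holds.
\end{lemma}
\begin{IEEEproof}
It suffices to treat the timed model with $\kappa\eps<1$. Fix $0<\alpha<(1-\kappa\eps)/(1-\eps)$ and $0<r<r'<R$. Suppose that admissible codes with $\ln M\le\alpha rN$ exist for arbitrarily large $N$. By (A1), there is $\delta>0$ with $\pi_k(r',(1+\delta)D)\to0$.

Cover the integers in $[\alpha N,\kappa N]$ by a bounded number of intervals $[k,(1+\delta)k]$ with integers $k\ge\alpha N$. Suppose that the code succeeds at a time in one such interval. Then $X^k$ is within distortion $(1+\delta)D$ of the length-$k$ prefix of a codeword of length at most $\kappa N$. There are at most $\kappa NM\le e^{kr'}$ such prefixes. Hence $\bbP(S,\tau\ge\alpha N)\to0$, and $\bbP(\tau<\alpha N)\ge1-\eps-o(1)$. It follows that $\E\tau\le((1-\eps)\alpha+\eps\kappa+o(1))N<N$, a contradiction.
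\end{IEEEproof}

For the finer bounds we show that a code cannot go far beyond the level $mR$ and still succeed. In the next two lemmas the code is arbitrary, subject only to
\begin{align}\label{small}
\ln M\le\begin{cases}mR+\Lambda(m)&\text{under (A3)},\\ mR-\ln b&\text{under (A2) alone}.\end{cases}
\end{align}
Let $p_k=\bbP(S^c|\cF_k)$, and call time $k$ \emph{safe} if $\tau>k$ and $p_k\le m^{-1/8}$.

\begin{lemma}\label{over}
If~\eqref{small} holds, there is a random variable $W\ge0$ with $\E W\le C$ such that
\begin{enumerate}
\item[(a)] $L_\tau\le4a+W$ on $S\cap\{\tau\ge m/2\}$;
\item[(b)] in case (G), $L_k\le W$ at every safe time $k\ge m/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
All sums and suprema over $k$ in this proof are over $k\ge m/2$. Under (A3), let $\cT_k$ be as in Lemma~\ref{ball}(b). Then $\bbP(\cT_k^c)$ decays exponentially and $\E L_k^2\le Ck^2$, so $\sum_k\E[|L_k|\one_{\cT_k^c}]\le C$. Under (A2) alone, let $\cT_k$ be the whole sample space.

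Suppose that events $A_k$ and a number $a'\ge0$ satisfy
\begin{align}\label{occ}
\sum_kw_k\,\bbP\big(A_k,\ \cT_k,\ L_k\in[x,x+1)\big)\le Ce^{a'-x}\quad\text{for all real }x .
\end{align}
If $L_k>2\Gamma$, Lemma~\ref{walk}(c) gives $w_ke^{3L_k/4}\ge1$. Therefore
\begin{align}\label{supb}
\sup_k\,(L_k-4a')^+\one_{A_k}\le2\Gamma+\sum_k|L_k|\one_{\cT_k^c}+\sum_k(L_k-4a')^+w_ke^{3L_k/4}\one_{A_k\cap\cT_k}.
\end{align}
Applying~\eqref{occ} with $x=4a'+l$, $l=0,1,\ldots$, bounds the mean of the last sum by $C\sum_l(l+1)e^{-l/4}$. So the left side of~\eqref{supb} has bounded mean. We verify~\eqref{occ} for each part of the lemma and let $W$ be the sum of the resulting suprema.

(a) Take $A_k=S\cap\{\tau=k\}$ and $a'=a$. Under (A2) alone, \eqref{crude} bounds the $k$th probability in~\eqref{occ} by $|\cC_k|e^{-mR-x}$, and $\sum_kw_k|\cC_k|\le CbM\le Ce^{mR}$. Under (A3), \eqref{strip} bounds that probability by $C|\cC_k|e^{-mR-x}/(b\sqrt m)$. In both models, \eqref{small} and Lemma~\ref{walk}(c) give
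\begin{align}\label{budget}
\sum_{i\ge1}w_i|\cC_i|\le Cb\sqrt m\,e^{mR+a},
\end{align}
and~\eqref{occ} follows.

(b) Take $A_k=\{k\text{ is safe}\}\in\cF_k$ and $a'=0$. Fix a prefix $X^k$ in $A_k$, and let $B$ be the set of values of $X_{k+1}$ for which $p_{k+1}\le1/2$. Markov's inequality gives $P(B)\ge1-2m^{-1/8}$. Among sets of given Gaussian measure, a centered interval has the least Lebesgue measure. So $B$ has Lebesgue measure at least $c\sqrt{\ln m}=ce^a$.

Choose a constant $u$ with $\bbP(U_0>u)\le1/4$. When $X_{k+1}\in B$, the event $S\cap\{U_{k+1}\le u\}$ has probability at least $1/4$ given $\cF_{k+1}$. By~\eqref{drift} and~\eqref{leb}, on $A_k$ we have
\begin{align*}
\E\big[e^{J_\tau-J_k-R(\tau-k-1)/2}\one_S\,\big|\,\cF_k\big]\ge\E\big[e^{\jmath(X_{k+1})-U_{k+1}}\one_S\,\big|\,\cF_k\big]\ge\frac{e^{-u}}4\int_Be^{\jmath}\,\mathrm dP\ge ce^a .
\end{align*}
Multiply by the indicator of $A_k\cap\cT_k\cap\{L_k\in[x,x+1)\}$ and take expectations. Split according to the value $i>k$ of $\tau$, and apply~\eqref{strip} to each word of $\cC_i$. This gives
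\begin{align*}
e^a\,\bbP\big(A_k,\ \cT_k,\ L_k\in[x,x+1)\big)\le\frac{Ce^{-mR-x}}{b\sqrt m}\sum_{i>k}e^{-R(i-k)/2}|\cC_i| .
\end{align*}
Multiply by $w_k$, use $w_k\le w_ie^{R(i-k)/4}$, sum over $k$, and apply~\eqref{budget}. The factor $e^a$ cancels, which proves~\eqref{occ} with $a'=0$.
\end{IEEEproof}

\begin{lemma}\label{length}
If~\eqref{small} holds, then for every integer $t\ge m/2$,
\begin{align*}
\E[(\tau-t)^+\one_S]\le g(t)/R+C .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $\nu=\nu_t$. We have $L_\nu>0$, and $\nu=t$ if $L_t>4a$. By~\eqref{drift} and Lemma~\ref{over}(a),
\begin{align}\label{after}
\frac R2(\tau-\nu)^+\le4a\one\{L_t\le4a\}+W+U_\nu\qquad\text{on }S .
\end{align}
If $a=0$, the claim follows from $(\tau-t)^+\le(\nu-t)+(\tau-\nu)^+$ and Lemma~\ref{walk}(d).

In case (G), let $\zeta$ be the first time $k\ge\nu$ that is not safe. It is a finite stopping time. If $\zeta>\nu$, then $\zeta-1$ is safe, so~\eqref{drift} and Lemma~\ref{over}(b) give $\zeta-\nu\le1+2(W+U_\nu)/R$. Using this when $\tau\le\zeta$ and~\eqref{after} when $\tau>\zeta$, we get
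\begin{align}\label{path}
(\tau-t)^+\one_S\le(\nu-t)-(\nu-t)\one_{S^c}+1+\frac2R(W+U_\nu)+\frac{8a}R\one\{\tau>\zeta,\ L_t\le4a\}.
\end{align}
We show that the negative term compensates for the last one. On $\{\tau>\zeta\}$ we have $p_\zeta>m^{-1/8}$. Since $\nu$ is $\cF_\zeta$-measurable,
\begin{align*}
\E[(\nu-t)\one_{S^c}]=\E[(\nu-t)p_\zeta]\ge m^{1/8}\,\bbP(\tau>\zeta,\ \nu-t\ge m^{1/4}),
\end{align*}
and $m^{1/8}\ge8a/R$ for large $m$. On the remaining event $\{\nu-t<m^{1/4},\ L_t\le4a\}$,
\begin{align*}
-\sum_{i=t+1}^{t+\lceil m^{1/4}\rceil}|\jmath(X_i)|\le L_t\le4a .
\end{align*}
The sum is independent of $L_t$ and has mean $O(m^{1/4})$. By the Berry--Esseen theorem, this event has probability $O(m^{-1/4})$, so it contributes $o(1)$ to the mean of~\eqref{path}. Take expectations in~\eqref{path} and apply Lemma~\ref{walk}(d).
\end{IEEEproof}

\begin{lemma}\label{con2}
The lower bounds in Theorems~\ref{thm2} and~\ref{thm3} hold.
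\end{lemma}
\begin{IEEEproof}
Suppose that a code admissible in Theorem~\ref{thm2} satisfies~\eqref{small} with $|m-m_N|\le\sqrt N$. Let $t=m-\lceil z\sqrt{mV}/R\rceil$, which lies in $[m/2,\kappa N]$ for large $N$. By Lemma~\ref{length}, Lemma~\ref{walk}(f) and~\eqref{solve},
\begin{align*}
N\le\E\tau&\le\kappa N\,\bbP(S^c)+t\,\bbP(S)+\E[(\tau-t)^+\one_S]\\
&\le\eps\kappa N+(1-\eps)t+g(t)/R+C\\
&\le N+(1-\eps)(m-m_N)+\omega_N .
\end{align*}
So~\eqref{small} fails for $m=\lfloor m_N-\omega_N/(1-\eps)\rfloor-1$. This is the lower bound in~\eqref{second}.

Suppose now that a code admissible in Theorem~\ref{thm3}, with $\eps\in[0,1)$, satisfies~\eqref{small}. With $t=\lceil m/2\rceil$, Lemmas~\ref{length} and~\ref{walk}(e) give
\begin{align*}
(1-\eps)N\le\E[\tau\one_S]\le t+g(t)/R+C\le m+C .
\end{align*}
So~\eqref{small} fails for $m=\lfloor(1-\eps)N-C\rfloor-1$. This is the lower bound in~\eqref{third}.
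\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{walk}}\label{app:walk}
(a) The supremum of a random walk with negative drift and finite variance has finite mean~\cite{KW}. Applying this to $\pm(J_k-kR)-kR/2$ gives $\E U_0<\infty$. If $\nu$ is the first visit to $[x,x+1]$, then by~\eqref{drift} there are at most $2(1+U_\nu)/R$ later visits.

(b) We have $b\Gamma\le|L_m|+U_m+U'$, where $U'$ is defined like $U_0$ from the finite reversed sequence $X_m,\ldots,X_1$. Now use $\E U'\le\E U_0$, $\E L_m^2=mV$ and the Cauchy--Schwarz inequality.

(c) The first bound is a geometric series. For the second,
\begin{align*}
R|k-m|\le|L_k|+|J_k-kR|\le|L_k|+b\Gamma+\tfrac R2|k-m| .
\end{align*}
Rearrange and divide by $b\ge1$.

(d) By Lorden's inequality~\cite{Lorden}, the mean overshoot of $J$ over any nonnegative level is at most $\E[(\jmath(X)^+)^2]/R$. Conditioning on $\cF_t$ gives the first bound. Wald's identity $R\,\E[\nu_t-t]=\E[L_{\nu_t}-L_t]$ then gives the second.

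(e) Apply $(x-h)^+\le x^2/(4h)$ with $x=\pm(J_t-tR)$ and $h=R|m-t|$.

(f) Let $Z\sim\mathcal N(0,1)$. The $L^1$ Wasserstein distance between the laws of $J_t-tR$ and $\sqrt{tV}Z$ is $o(\sqrt t)$, by the central limit theorem and uniform integrability. It is $O(1)$ when $\E|\jmath(X)|^3<\infty$, by the mean central limit theorem~\cite{Goldstein}. Hence, for $m/2\le t\le2m$,
\begin{align}\label{clt}
\Big|g(t)-\E\big(R(m-t)-\sqrt{tV}Z\big)^+\Big|\le\omega_m .
\end{align}
At $t=m-\lceil z\sqrt{mV}/R\rceil$, the Gaussian expectation is $\sqrt{mV}((1-\eps)z+\phi(z))+O(1)$. This proves the upper bound.

For the lower bound, put $K=\sqrt V\phi(z)/(\eps R)$. If $t\le m-K\sqrt m$, then $g(t)\ge R(m-t)$ gives
\begin{align*}
(1-\eps)t+g(t)/R\ge(1-\eps)m+\eps(m-t)\ge\Psi(m).
\end{align*}
Otherwise, restrict the expectation in~\eqref{clt} to $\{Z\le z\}$ to get $g(t)\ge(1-\eps)R(m-t)+\sqrt{tV}\phi(z)-\omega_m$, and use $\sqrt t\ge\sqrt m-K$.

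\section{Proof of Lemma~\ref{ball}}\label{app:ball}
(a) For $u\in I=[\lambda/2,3\lambda/2]$, let $\psi_x(u)=\ln\int e^{-ud(x,y)}Q(\mathrm dy)$, and let $Q_{x,u}$ be the corresponding tilted law. Let $v(x)$ be the minimum over $u\in I$ of the variance of $d(x,Y)$ under $Q_{x,u}$, and let $\chi(x)$ be the maximum of its third absolute central moment. The functions $v$, $\chi$ and $\mu$ are bounded in case (B) and polynomially bounded in case (G). Also $\E v(X)>0$, because $v_0>0$.

Put $c_1=\E v(X)/2$ and $c_2=2\E\chi(X)$. For large $k$ let
\begin{align*}
\cG_k=\Big\{\sum_{i\le k}v(X_i)\ge c_1k,\quad\sum_{i\le k}\chi(X_i)\le c_2k,\quad|\Delta_k+s|\le c_1\lambda k/2\Big\},
\end{align*}
and for the finitely many other $k$ let $\cG_k=\emptyset$. The summands have moments of all orders, so $\bbP(\cG_k^c)\le Ck^{-4}$.

Work on $\cG_k$, and let $\psi=\sum_{i\le k}\psi_{X_i}$. Then $\psi''\ge c_1k$ on $I$, $-\psi'(\lambda)=kD+\Delta_k$ and $\psi(\lambda)+\lambda kD=-J_k$. So there is $u\in I$ with $-\psi'(u)=kD-s$ and $|u-\lambda|\le|\Delta_k+s|/(c_1k)$.

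Under $\prod_iQ_{X_i,u}$, the total distortion has mean $kD-s$ and variance between $c_1k$ and $c_2^{2/3}k$. By the Berry--Esseen theorem, for a large constant $h$ it lies in $[kD-s-h,kD-s]$ with probability at least $c/\sqrt k$. Undoing the tilt, the $Q^k$-measure in the lemma is at least $ck^{-1/2}e^{\psi(u)+u(kD-s)-uh}$. Finally, by convexity of $\psi$,
\begin{align*}
\psi(u)+u(kD-s)\ge-J_k-\lambda s-(u-\lambda)(\Delta_k+s)\ge-J_k-\lambda s-\frac{(\Delta_k+s)^2}{c_1k}.
\end{align*}

(b) Let $P_y$ be the probability measure proportional to $e^{\jmath(x)-\lambda d(x,y)}P(\mathrm dx)$. Under $\tilde\bbP$, let the $X_l$ be independent with laws $P_{y_l}$. Put $\Sigma_i=\sum_{l\le i}d(X_l,y_l)$. By~\eqref{dual}, the left side of~\eqref{strip} is at most
\begin{align}\label{rev}
\tilde\E\big[e^{\lambda(\Sigma_i-iD)}\one\{\Sigma_i\le iD,\ \cT_k,\ J_k\in[x,x+1)\}\big].
\end{align}
If $V>0$, let $q=2$ and $\xi_l=(\jmath(X_l),d(X_l,y_l))$. If $V=0$, let $q=1$ and $\xi_l=d(X_l,y_l)$. We must bound~\eqref{rev} by $Ck^{-q/2}$.

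Suppose first that, under $\tilde\bbP$, the third absolute central moments of $\xi_1,\ldots,\xi_k$ are bounded by a constant and that, for a fixed $\delta>0$,
\begin{align}\label{nd}
\sum_{l\le k}\cov(\xi_l)\succeq\delta k\,\mathrm{Id}.
\end{align}
Symmetrization shows that the characteristic function $\varphi_l$ of $\xi_l$ satisfies $|\varphi_l(\theta)|^2\le1-\theta^{\mathsf T}\cov(\xi_l)\theta+C|\theta|^3$. Hence $\prod_{l\le k}|\varphi_l(\theta)|\le e^{-\delta k|\theta|^2/4}$ on a fixed ball about $0$.

Esseen's concentration inequality~\cite{Esseen} bounds the probability of any unit cube by a constant times the integral of the modulus of the characteristic function over such a ball. So $\sum_{l\le k}\xi_l$ lies in any given unit cube with probability at most $Ck^{-q/2}$. In~\eqref{rev}, condition on $X_{k+1},\ldots,X_i$ and split the range of $\Sigma_k$ into unit intervals. The exponential weights form a geometric series, and the required bound follows. It remains to treat the words for which these conditions fail.

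\emph{Case (B).} Since $d$ and $\jmath$ are bounded, there is a constant $A$ with $1/A\le\mathrm dP_y/\mathrm dP\le A$ for all $y$. Suppose that~\eqref{nd} fails. Then there is a unit vector $(\alpha,\beta)$, with $\alpha=0$ if $V=0$, such that the functions
\begin{align*}
f_l(x)=\alpha(\jmath(x)-R)+\beta\big(d(x,y_l)-\E d(X,y_l)\big)
\end{align*}
satisfy $\sum_{l\le k}\E f_l(X)^2\le A\delta k$. Here $X$ has law $P$, and we used $\var_Pf\le A\var_{P_y}f$.

Applying the triangle inequality to the $f_l$ of least norm gives $|\alpha|\sqrt V\le\sqrt{A\delta}+|\beta|\sup d$. So there is $\beta_0>0$ such that $|\beta|\ge\beta_0$ for all sufficiently small $\delta$. Since $R(\cdot)$ is positive near $D$, there is $d_0>0$ with $\E d(X,y)\ge D+d_0$ for all $y$. Put $\gamma=\beta_0d_0/2$. On $\cT_k\cap\{\Sigma_k\le kD\}$,
\begin{align*}
\Big|\sum_{l\le k}f_l(X_l)\Big|\ge(\beta_0d_0-\gamma)k=\gamma k .
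\end{align*}
On the other hand, $|\sum_{l\le k}\tilde\E f_l(X_l)|\le Ak\sqrt{A\delta}\le\gamma k/2$ once $\delta$ is fixed small enough. The $f_l$ are uniformly bounded, so Chebyshev's inequality bounds~\eqref{rev} by $C/k$.

\emph{Case (G).} Here $P_y=\mathcal N(y,D)$. By rotating the first $k$ coordinates, we may assume that $y_1=\cdots=y_k=y\ge0$. Put $\gamma=(1-D)/8$, so that $\cT_k=\{|\,\|X^k\|^2/k-1|\le2\gamma\}$.

If $|y^2+D-1|\le4\gamma$, then $y$ lies in a fixed compact subset of $(0,\infty)$. Up to a translation, each $\xi_l$ with $l\le k$ has the law of $((y+\sqrt DZ)^2/2,\,DZ^2)$, whose covariance is nonsingular for $y>0$. By compactness, the moment bound and~\eqref{nd} hold.

Otherwise, note that $\|X^k\|^2/k$ has mean $y^2+D$ and variance $(4y^2D+2D^2)/k$ under $\tilde\bbP$. By Chebyshev's inequality, \eqref{rev} is at most
\begin{align*}
\tilde\bbP(\cT_k)\le\frac{4(4y^2D+2D^2)}{k\,(y^2+D-1)^2}\le\frac Ck .
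\end{align*}

\end{document}
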